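# The Price of Fixed Pointing in Degree-Limited Satellite Networks with a Spare Antenna

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much capacity a satellite network loses if its antennas are pointed once and never moved. There are $N$ satellites with $d$ antennas each, the visibility graph is arbitrary, and link states are i.i.d. over time. We assume a spanning tree that leaves $s\ge1$ antennas free at every satellite, and whose path between the ends of any link is at most $\beta$ times slower than that link. Take any rate vector achievable by re-pointing in every timeslot. From its link usage frequencies, the Fixed-Pointing Scheduling Algorithm (FPSA) draws a single topology that, with high probability, supports this vector divided by $O(\kappa\beta(d/s)\log N)$. Here $\kappa$ is the largest peak-to-mean rate ratio of a link. For $\beta=1$ and bounded $s$, the bound is tight in $N$, $d$ and $\kappa$ together. For $s=0$ the loss can be linear in $N$. The main step is a rounding theorem for multicommodity flows: a spanning tree plus a random matching routes the underlying fractional matching with congestion $O(\log N)$. The usual argument through cuts gives $O(\log^2N)$.

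## 1. Introduction

An inter-satellite link exists only while both ends point an antenna at each other, and a satellite has few antennas. Li, Liu, Yuan, Hu and Duan [1] modeled these two restrictions. Their Degree-Limited Scheduling Algorithm (DLSA), based on Lyapunov optimization [2], approaches the optimal utility by choosing a new topology in every timeslot. This needs a network-wide optimization in each slot and antennas that move in negligible time. A designer therefore needs to know what re-pointing is worth. It lets links be used in their good states, and it shortens routes. When all satellites see each other, shorter routes are worth a factor of order $\log N$. The question is whether irregular visibility and traffic can make them worth more.

Topology selection has been studied in several communities. [3] selects inter-plane links by greedy matching. [4] designs fixed satellite topologies and evaluates them by simulation. [5] determines the throughput-latency tradeoff of oblivious reconfigurable networks, and [6] builds bounded-degree networks for sparse traffic. Both allow any two nodes to be joined. For general graphs, [7] rounds a fractional network while approximately preserving its degrees and spectrum, provided that every link has small effective resistance; the proof is nonconstructive. The closest method is that of [8], which adds a random sample to a connecting backbone. It controls cuts by a sampling argument in the style of [9] and then applies the flow-cut gap [10]. Each step costs a logarithm. In our setting this method either needs $\log N$ times more antennas or loses a factor $O(\log^2N)$. We know of no better earlier bound with one spare antenna.

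In this paper we show that one logarithm is enough. We assume a spanning tree that leaves $s\ge1$ antennas free, and use the parameters $\kappa$ and $\beta$ of Section 2. FPSA then loses a factor $O(\kappa\beta(d/s)\log N)$ in every flow simultaneously (Theorem 2). For example, with equal nominal link rates and a Hamiltonian path, three fixed antennas come within $O(\kappa\log N)$ of any policy that steers three antennas. For bounded $s$ and $\beta=1$ the bound is optimal. Neither the spare antenna nor knowledge of the traffic can be dropped (Theorem 3).

Our analysis differs from the earlier ones because it does not preserve cuts. A tree plus a matching can be forced to lose $\log N$ on cuts alone (Section 5). We instead reveal the random matching in stages and halve the congestion at each stage. The routing from the previous stage tells us, with few bits, which demands can be long in a dual solution. The tools are Talagrand's majorizing measure theorem [11], random ultrametrics [12] and hard-core distributions on matchings [13]. Revealing a random set in stages is the familiar sprinkling method, and chaining has been used for sparsification before, for example in [14]. What is new here is the use of an existing routing to define the set on which chaining is performed.

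Section 2 gives the model and Section 3 the algorithm. Section 4 proves the upper bound, and Section 5 constructs the worst-case networks.

## 2. The Network Model

### 2.1 Network & Utility Function

Time is slotted. There are $N\ge2$ nodes, and the set $\mathcal L$ of links consists of the unordered pairs that can see each other. A *pattern* is a set $\Gamma\subseteq\mathcal L$ with at most $d$ links at each node. One pattern is connected in each slot, and its links are full duplex.

Node $n$ admits $R_n^c(t)\in[0,R_{\max}]$ units of data for destination $c$ in slot $t$. Let $\bar{\mathbf r}(t)$ be the vector of expected admissions averaged over the first $t$ slots. The utility is $U_{tot}(\mathbf r)=\sum_{n,c}U_n^c(r^{nc})$, where each $U_n^c$ is continuous, concave and nondecreasing.

### 2.2 Channel

The channel state $\mathbf S(t)$ takes finitely many values and is i.i.d. over slots. Different links may be arbitrarily correlated. Each transmit power lies in $[0,P_{\max}]$, and the average total power of node $i$ may not exceed $P_i^{av}$.

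Under *nominal power*, node $i$ spends $\min\{P_{\max},P_i^{av}/d\}$ on each connected link. This meets the budget in every slot.

### 2.3 Transmission Rate

The rate $\mu_{ij}(t)$ is a bounded function of the state, the pattern and the powers, and it vanishes on disconnected links. Interference is allowed.

Each link $e$ has a *nominal rate* $\bar\mu_e>0$. This is a lower bound on its mean rate under nominal power, in both directions and in every pattern containing it. Let $\kappa\ge1$ be such that the rate of $e$ never exceeds $\kappa\bar\mu_e$, whatever the state, pattern and powers. For the link parameters simulated in [1], $\kappa\approx2.5$.

### 2.4 Queue

Let $Q_n^c(t)$ be the backlog at $n$ for destination $c$, and let $\mu_{ij}^c(t)$ be the part of $\mu_{ij}(t)$ offered to that destination. Queues start empty, $Q_c^c=0$, and

$$Q_n^c(t+1)\le\Big[Q_n^c(t)-\sum_j\mu_{nj}^c(t)\Big]^++\sum_i\mu_{in}^c(t)+R_n^c(t).\tag{1}$$

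A queue is mean rate stable if $\mathbb E\,Q_n^c(t)/t\to0$.

### 2.5 Utility Maximization with Fixed Pointing

Consider randomized rules that choose the pattern and powers from the current state, within the power budgets. The capacity region $\Lambda$ consists of the vectors $\mathbf r$, with entries in $[0,R_{\max}]$, that the mean link rates of such a rule can carry as a multicommodity flow. Its closure contains the long-run rates of every stable policy [2]. DLSA comes within $O(1/V)$ of the best utility in $\Lambda$ [1].

A *frequency vector* for $\mathbf r$ is a vector $x\in[0,1]^{\mathcal L}$ with sum at most $d$ at each node, such that $\mathbf r$ can be carried when each link has capacity $\kappa\bar\mu_ex_e$ in each direction. Every $\mathbf r\in\Lambda$ has one: let $x_e$ be the probability that the corresponding rule connects $e$.

A *backbone* is a spanning tree $T\subseteq\mathcal L$ of maximum degree $\Delta\le d$. It leaves $s=d-\Delta$ spare antennas. Let $\beta\ge1$ satisfy

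$$\bar\mu_f\ge\bar\mu_e/\beta\quad\text{for every }e\in\mathcal L\text{ and every }f\text{ on the path in }T\text{ between the ends of }e.\tag{2}$$

A spanning tree of maximum total nominal rate has $\beta=1$. If the nominal rates are equal, every spanning tree has $\beta=1$.

Given $\mathbf r\in\Lambda$, we seek a single pattern whose mean rates carry $\mathbf r/L$, with the *loss* $L$ as small as possible.

## 3. Fixed-Pointing Scheduling Algorithm

### 3.1 FPSA

The inputs are a backbone $T$ with $s\ge1$, a frequency vector $x$, and a parameter $V>0$. The first two steps are performed once.

**Antenna Assignment**: Call the $s$ spare antennas of a node its *ports*. Each node goes through its links and assigns each to the port with the least total $x$ so far. Every link then has one port at each end, and every port has total at most $d/s+1\le2d/s$. Set

$$\lambda_e=\frac{s\,x_e}{8d}.\tag{3}$$

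These *activities* sum to at most $1/4$ at each port.

**Link Selection**: A *matching* is a set of links no two of which share a port. Draw a matching $M$ with

$$\Pr(M)=\frac1Z\prod_{e\in M}\lambda_e,\tag{4}$$

where $Z$ is the normalizing sum. Connect $\Gamma=T\cup M$ permanently, at nominal power. Its degrees are at most $\Delta+s=d$.

The remaining steps run in every slot and are those of [1], [2].

**Data Admission**: Choose $R_n^c(t)$ to maximize $VU_n^c(r)-Q_n^c(t)r$ over $r\in[0,R_{\max}]$.

**Routing & Scheduling**: On each directed link $(i,j)$ of $\Gamma$, offer the whole rate to a destination maximizing $Q_i^c(t)-Q_j^c(t)$, if this maximum is positive.

**Queue Update**: Apply (1).

### 3.2 Implementation of FPSA

The vector $x$ can be recorded without channel statistics. Run DLSA, or any other policy, for a while, and let $x_e$ be the fraction of slots in which $e$ was connected. This is a frequency vector for the rates delivered in that run.

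The distribution (4) can be sampled by local updates. Repeatedly pick a uniformly random link $e$ and remove it from $M$. If both of its ports are then free, insert it with probability $\lambda_e/(1+\lambda_e)$.

To bound the running time, couple two copies of this chain that differ in one link $f$. Picking $f$ makes them agree. Picking another link $e$ creates a disagreement only if $e$ shares a port with $f$, and then with probability at most $\lambda_e$. These activities sum to at most $1/2$, so the expected Hamming distance contracts by $1-1/(2|\mathcal L|)$. By path coupling [15], $O(|\mathcal L|\log(N/\varepsilon))$ updates give total variation error at most $\varepsilon$.

Once $\Gamma$ is fixed, a node needs only its own queues and link rates and the queues of at most $d$ neighbors.

## 4. Performance Analysis

In this section a *demand* is any nonnegative vector $x$ on links, and $x(F)=\sum_{e\in F}x_e$. The demand is *routable in a link set $Y$ with congestion $\theta$* if $x_e$ units can be sent between the ends of every $e$ simultaneously, along paths in $Y$, with total load at most $\theta$ on each link.

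Metrics on the nodes may have zero distances. For a metric $\rho$, let $\rho(e)$ be the distance between the ends of $e$, and put $\rho(x)=\sum_ex_e\rho(e)$ and $\rho(Y)=\sum_{f\in Y}\rho(f)$. For a node set $X$, let $\delta(X)$ be the set of links with exactly one end in $X$. The constants $C$ and those in $O(\cdot)$ are absolute.

The first two lemmas collect known results.

***Lemma 1.***

(a) (Multicommodity duality [16].) A demand $x$ is routable in $Y$ with congestion $\theta$ if and only if $\rho(x)\le\theta\rho(Y)$ for every metric $\rho$.

(b) ([12].) For every metric $\rho$ on at most $N$ points there is a random ultrametric $\tau\ge\rho$ with $\mathbb E\,\tau(u,v)\le C\rho(u,v)\ln N$ for all $u,v$.

(c) (Majorizing measure theorem [11].) Let $\mathcal A$ be a nonempty compact subset of a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector. There are sets $\mathcal A_k\subseteq\mathcal A$, $k\ge0$, with $|\mathcal A_k|\le2^{2^k}$, such that for every $a\in\mathcal A$,

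$$\sum_{k\ge0}2^{k/2}\operatorname{dist}(a,\mathcal A_k)\le C\,\mathbb E\sup_{b\in\mathcal A}\langle g,b\rangle.$$

***Lemma 2.*** ([2]; see also [1, Theorem 1].) Suppose that the mean rates of a fixed pattern at nominal power carry a vector $\mathbf r$ with entries in $[0,R_{\max}]$. Under the per-slot steps of FPSA, all queues are mean rate stable and

$$\liminf_{t\to\infty}U_{tot}(\bar{\mathbf r}(t))\ge U_{tot}(\mathbf r)-B/V.$$

The constant $B$ depends only on $N$, $d$, $R_{\max}$ and the largest link rate.

The next lemma is the core of the paper. It says that sampling the demand at rate about $(\ln N)/\theta$ halves a congestion of $\theta$.

***Lemma 3.*** There is an absolute constant $C_0\ge1$ with the following property. Consider a graph on at most $N$ nodes, a link set $Y$ containing a spanning tree $T$, and a demand $x$ routable in $Y$ with congestion $\theta$. Let $H$ be a random link set such that

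$$\mathbb E\exp(-|H\cap F|)\le\exp(-q\,x(F))\quad\text{for every link set }F.\tag{5}$$

If $q\theta\ge C_0\ln N$, then with probability at least $1-N^{-10}$ the demand $x$ is routable in $Y\cup H$ with congestion $\theta/2$.

**Proof**

Taking $F=\{e\}$ in (5) shows that $x_e\le1/q$ for every $e$.

*Step 1: approximating route lengths.* Fix a routing of $x$ in $Y$ along simple paths with congestion $\theta$. For $f\in Y$ and $x_e>0$, let $\pi_f(e)\in[0,1]$ be the fraction of demand $e$ that crosses $f$. Then

$$\sum_ex_e\pi_f(e)\le\theta.\tag{6}$$

Give the functions on $\{e:x_e>0\}$ the Euclidean norm $\|a\|^2=\sum_ex_ea(e)^2$. Let $\mathcal A$ be the convex hull of $0$ and the functions $\pi_f$.

By (6), $\|\pi_f\|^2\le\theta$. A linear function on $\mathcal A$ is maximized at one of at most $N^2$ vertices, so $\mathbb E\sup_{b\in\mathcal A}\langle g,b\rangle\le2\sqrt{\theta\ln N}$. Lemma 1(c) gives sets $\mathcal A_k$ with

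$$\sum_k2^{k/2}\operatorname{dist}(a,\mathcal A_k)\le C\sqrt{\theta\ln N}\quad\text{for all }a\in\mathcal A.\tag{7}$$

These sets do not depend on $H$.

*Step 2: a family of tests.* For integers $j,k\ge0$ and $b\in\mathcal A_k$, let

$$K=\{e:x_e>0,\ b(e)>2^{-j-1}\}.$$

List both ends of every link of $K$, sorted by the depth-first preorder of their nodes in $T$. Give each end of $e$ the weight $x_e$. Cut the list into consecutive blocks, closing a block as soon as its weight reaches $200/q$. Every block weighs at most $201/q$, and there are at most $1+qx(K)/100$ blocks.

Label each block *in*, *out* or *mixed*. A labeling defines a *test* $F$, consisting of the links of $K$ with one end in an in-block and the other in an out-block. By (5) and Markov's inequality, the event $qx(F)-|H\cap F|>t$ has probability at most $\exp(-t)$. Take

$$t=qx(K)/90+2^{k+1}+j+3+10\ln N.$$

Since $(\ln3)/100<1/90$, a union bound over all labelings and all $b,k,j$ gives failure probability at most

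$$3\exp(-3)\,N^{-10}\sum_{j,k\ge0}2^{2^k}\exp(-2^{k+1}-j)\le N^{-10}.$$

From now on, assume that no test fails.

Let $X$ be any node set. Label a block in if all its ends lie in $X$, out if none does, and mixed otherwise. A depth-first traversal crosses each link of $T$ twice, so there are at most $2|\delta(X)\cap T|$ mixed blocks. The resulting test is contained in $\delta(X)$, and it contains every link of $K\cap\delta(X)$ with no end in a mixed block. Hence, for all $j,k,b$ and $X$,

$$x(K\cap\delta(X))\le\frac{x(K)}{90}+\frac{402|\delta(X)\cap T|+|\delta(X)\cap H|+2^{k+1}+j+3+10\ln N}{q}.\tag{8}$$

The coefficient of $|\delta(X)\cap T|$ has no factor $\ln N$. This is the gain over counting cuts directly.

*Step 3: one approximation for each scale.* By Lemma 1(a) and scaling, it suffices to prove $\rho(x)\le\theta/2$ for every metric with $\rho(Y\cup H)\le1$. Fix such a metric and put

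$$a=\sum_{f\in Y}\rho(f)\pi_f\in\mathcal A.$$

Thus $a(e)$ is the average length of the route of $e$. The triangle inequality and (6) give

$$\rho(e)\le a(e)\le1,\qquad\sum_ex_ea(e)\le\theta.\tag{9}$$

Let $D_k=\operatorname{dist}(a,\mathcal A_k)$ and $\sigma_k=\sqrt q\,2^{-k/2}D_k$. By (7), $\sigma_k\to0$. A *scale* is a number $\sigma=2^{-j}$ with $j\ge0$. Let $k(\sigma)$ be the least $k$ with $\sigma_k\le\sigma$.

The scales with $k(\sigma)=k$ are at least $\sigma_k$. If $k\ge1$, they are also less than $\sigma_{k-1}$. Summing geometric series over these scales gives

$$\sum\frac{D_k^2}{\sigma}\le\frac{2\cdot2^{k/2}D_k}{\sqrt q},\qquad\sum\frac{\sigma2^k}{q}\le\frac{4\cdot2^{(k-1)/2}D_{k-1}}{\sqrt q}\quad(k\ge1).$$

For $k=0$ the first bound still holds, and the second sum is at most $2/q$. By (7),

$$\sum_\sigma\left(\frac{D_{k(\sigma)}^2}{\sigma}+\frac{\sigma2^{k(\sigma)}}q\right)=O\left(\frac1q+\sqrt{\frac{\theta\ln N}q}\right).\tag{10}$$

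Let $b_\sigma$ be a point of $\mathcal A_{k(\sigma)}$ nearest to $a$, and let $K_\sigma=\{e:b_\sigma(e)>\sigma/2\}$. This is one of the sets of Step 2. Chebyshev's inequality and (9) give

$$x(\{\rho>\sigma\}\setminus K_\sigma)\le\frac{4D_{k(\sigma)}^2}{\sigma^2},\qquad x(K_\sigma)\le x\{a>\sigma/4\}+\frac{16D_{k(\sigma)}^2}{\sigma^2}.\tag{11}$$

*Step 4: summing over scales.* Draw $\tau$ from Lemma 1(b). The relation $\tau\le\sigma$ is an equivalence relation. Form $X_\sigma$ by including each of its classes independently with probability $1/2$.

A link with $\rho(e)>\sigma$ lies in $\delta(X_\sigma)$ with probability $1/2$. Moreover, every link $f$ satisfies

$$\sum_\sigma\sigma\Pr(f\in\delta(X_\sigma))\le\mathbb E\,\tau(f)\le C\rho(f)\ln N.\tag{12}$$

The first property gives $x(\{\rho>\sigma\}\cap K_\sigma)\le2\,\mathbb E\,x(K_\sigma\cap\delta(X_\sigma))$. Combining this with (8) and (11), for $\sigma=2^{-j}$,

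$$x\{\rho>\sigma\}\le\frac{x\{a>\sigma/4\}}{45}+O\left(\frac{D_{k(\sigma)}^2}{\sigma^2}+\frac{\mathbb E|\delta(X_\sigma)\cap(T\cup H)|+2^{k(\sigma)}+j+\ln N}{q}\right).$$

Multiply by $\sigma$ and sum over all scales. The left side becomes at least $\rho(x)$. By (9), $\sum_\sigma\sigma\,x\{a>\sigma/4\}\le8\theta$. Using (10), (12) and $\rho(T\cup H)\le1$ for the other terms, we obtain

$$\rho(x)\le\frac{8\theta}{45}+O\left(\sqrt{\frac{\theta\ln N}{q}}+\frac{\ln N}{q}\right).$$

This is at most $\theta/2$ when $q\theta\ge C_0\ln N$ and $C_0$ is large enough. □

We now iterate Lemma 3. Links revealed early occupy ports, so some demands can no longer be sampled in later stages. We handle this by making the stages random and averaging over them with $M$ held fixed.

***Theorem 1.*** In a graph on $N\ge2$ nodes, attach each link to two ports. Let the activities $\lambda_e\ge0$ sum to at most $1/4$ at every port, and draw $M$ from (4). Fix a link set $E$ and a forest $T'$ that connects the two ends of every link of $E$. With probability at least $1-N^{-6}$, the demand $\lambda$ restricted to $E$ is routable in $T'\cup(M\cap E)$ with congestion $C\ln N$.

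**Proof**

Merge one node from each component of $T'$ into a single node, leaving the ports unchanged. A simple path in $T'\cup E$ between two nodes of one original component stays inside that component. We may therefore assume that $T'$ is a spanning tree.

Let $m=\lceil2\log_2N\rceil$, and put

$$\theta_i=2^{m-i}\cdot16C_0\ln N,\qquad p_i=2^{i-m-2}.$$

Independently give each link of $M\cap E$ the label $i\in\{0,\dots,m-1\}$ with probability $p_i$, and no label otherwise. Note that $\sum_{i<m}p_i<1/4$. Let $H_i$ be the set of links labeled $i$.

Let $x^{(i)}$ be $\lambda$ restricted to the links of $E$ that use no port of $H_0\cup\dots\cup H_{i-1}$. We claim that, except with probability $iN^{-10}$,

$$x^{(i)}\text{ is routable in }T'\cup H_0\cup\dots\cup H_{i-1}\text{ with congestion }\theta_i.\tag{13}$$

For $i=0$ this holds because the total demand is at most $N^2\le\theta_0$.

For the inductive step, replace each $e\in E$ by parallel copies. There is one copy of activity $p_i\lambda_e$ for each label $i$, and one unlabeled copy with the remaining activity. The labeled matching has distribution (4) in this multigraph. Conditionally on $H_0,\dots,H_{i-1}$, the rest of the matching again has the form (4), on the links and copies that have no label below $i$ and use no occupied port.

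Let $Z$ be the normalizing sum of this conditional distribution. The derivative of $\ln Z$ with respect to the activity of a copy equals the probability that both its ports are free. Each link or copy is present with probability at most its activity, so this derivative is at least $1-\frac14-\frac14=\frac12$. The same bound holds after any activities are decreased.

For a link set $F$, let $Z'$ be obtained from $Z$ by multiplying the activities of the label-$i$ copies in $F$ by $\exp(-1)$. The total decrease in activity is $(1-\exp(-1))\,p_i\,x^{(i)}(F)$. Integrating the derivative bound gives

$$\mathbb E\big[\exp(-|H_i\cap F|)\mid H_0,\dots,H_{i-1}\big]=Z'/Z\le\exp\big(-p_i\,x^{(i)}(F)/4\big).$$

This is (5) with $q=p_i/4$, and $q\theta_i=C_0\ln N$. Since $x^{(i+1)}\le x^{(i)}$, Lemma 3 proves (13) for $i+1$.

Thus (13) fails for $i=m$ with probability at most $mN^{-10}\le N^{-8}$. By Markov's inequality, with probability at least $1-4N^{-8}\ge1-N^{-6}$, the matching $M$ is such that the failure probability over the labels is at most $1/4$. Fix such an $M$.

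At most two links of $M$ use the ports of a given $e\in E$. With probability at least $1/2$ neither is labeled, and then $x^{(m)}_e=\lambda_e$. So with probability at least $1/4$, this equality holds and (13) holds for $i=m$.

Average the routings in (13) over the labels, using the zero flow in case of failure. The average lies in $T'\cup(M\cap E)$, has congestion at most $\theta_m$, and serves at least $\lambda_e/4$ for every $e\in E$. Multiplying it by $4$ proves the theorem. □

If every link has its own two ports, Theorem 1 is a statement about independent randomized rounding. With one port per node, it rounds a fractional matching. We now apply it to the network.

***Theorem 2.*** Suppose that the backbone has $s\ge1$ and satisfies (2). Run FPSA with a frequency vector $x$ for $\mathbf r$, where $\mathbf r$ has entries in $[0,R_{\max}]$. Put

$$L=C\kappa\beta\,\frac ds\,\ln N$$

for a sufficiently large absolute constant $C$. With probability at least $1-N^{-4}$ over $M$, the pattern $\Gamma$ carries $\mathbf r/L$ at nominal power. For every such $M$, all queues are mean rate stable and

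$$\liminf_{t\to\infty}U_{tot}(\bar{\mathbf r}(t))\ge U_{tot}(\mathbf r/L)-B/V.\tag{14}$$

This applies to every $\mathbf r\in\Lambda$. If $U_{tot}(\mathbf 0)=0$, the right side of (14) is at least $U_{tot}(\mathbf r)/L-B/V$.

**Proof**

For each integer $j$, let

$$E_j=\{e:2^j\le\bar\mu_e<2^{j+1}\},\qquad T_j=\{f\in T:\bar\mu_f\ge2^j/\beta\}.$$

By (2), the forest $T_j$ connects the ends of every link of $E_j$. At most $N^2$ classes are nonempty. So with probability at least $1-N^{-4}$, Theorem 1 holds for all the pairs $(E_j,T_j)$.

Multiply the routing of class $j$ by $2^{j+1}$ and add over $j$. The result serves at least $\bar\mu_e\lambda_e$ for every link $e$. A link $f\in T$ is used only by classes with $2^j\le\beta\bar\mu_f$, and a link of $M\setminus T$ only by its own class. Every $f\in\Gamma$ therefore has load $O(\beta\bar\mu_f\ln N)$. By (3), the demand $\kappa\bar\mu_ex_e/L$ can be routed in $\Gamma$ with load at most $\bar\mu_f$ on each $f$.

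By the definition of $x$, the vector $\mathbf r/L$ is carried by the capacities $\kappa\bar\mu_ex_e/L$. Replace each link $\{i,j\}$ of that flow by its paths in $\Gamma$, used forward for traffic from $i$ to $j$ and backward for traffic from $j$ to $i$. Each direction of $f$ receives at most $\bar\mu_f$. Hence $\Gamma$ carries $\mathbf r/L$, and Lemma 2 gives stability and (14). The last statement follows from concavity. □

In a single orbital shell, a suitable backbone exists automatically.

***Corollary 1.*** Let the nodes occupy distinct fixed points on a sphere. Suppose that two nodes see each other exactly when their angular distance is at most some threshold below $\pi$, that the visibility graph is connected, and that $\bar\mu_e$ is a nonincreasing function of distance. If $d\ge6$, then Theorem 2 holds with $L=O(\kappa\log N)$.

**Proof**

Take a minimum-length spanning tree of the points. It uses only visible links. Every link on its path between two nodes is no longer than the distance between them, so $\beta=1$.

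If $uv$ and $uw$ are tree links, then $vw$ is a longest side of the spherical triangle $uvw$. The angle at $u$ is therefore a largest angle and exceeds $\pi/3$. (If the three points lie on a great circle, this angle is $\pi$.) Hence $\Delta\le5$ and $d/s\le6$. □

## 5. Worst-Case Networks

The first two parts of the next theorem use the standard comparison of total capacity with average path length; see, for example, [17]. In all the examples, $P_{\max}=R_{\max}=1$ and $P_i^{av}=d$. A connected link has rate equal to its power when it is ON, and zero otherwise.

***Theorem 3.*** There is an absolute constant $c_0>0$ with the following property. Fix $\Delta\ge2$, $s\ge0$, $d=\Delta+s$ and $\kappa\ge1$. For infinitely many $N$ there are a network with independent links and ratio $\kappa$, a backbone of degree $\Delta$ with $\beta=1$, and a vector $\mathbf r\in\Lambda$, such that every fixed pattern carrying $\mathbf r/L$, under any power control, satisfies:

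(a) $L\ge c_0\,\kappa\,\dfrac ds\cdot\dfrac{\ln N}{\ln(s+2)}$, if $s\ge1$;

(b) $L\ge c_0\,\kappa N$, if $s=0$.

In addition:

(c) For each $d\ge3$ and infinitely many $N$, there is a network with $\kappa=\beta=1$ and $\Delta=2$ in which one pattern can carry $\mathbf r/L$ for all $\mathbf r\in\Lambda$ only if $L\ge c_0\sqrt{N/d}$.

**Proof**

For (a) and (b), take $n$ core nodes that all see each other, with $n$ large. Give each core node $\Delta-2$ leaves that see only that node, so that $N=(\Delta-1)n$. Each link is ON independently with probability $1/\kappa$, and $\bar\mu_e=1/\kappa$. A Hamiltonian path of the core together with the leaf links is a backbone of degree $\Delta$.

Consider the following rule. With probability $1/2$, connect all the leaf links. Otherwise, mark each ON core link with probability $d\kappa/(4n)$, and connect a marked link if each of its ends has at most $d$ marked links.

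Given that a link is marked, each end has at most $d/4$ other marked links in expectation. By Markov's inequality, the link is then connected with probability at least $1/2$. So $\Lambda$ contains the vector $\mathbf r$ with rate $d/(16n)$ for each ordered core pair and rate $1/(2\kappa)$ from each leaf to its core node.

A fixed pattern carrying $\mathbf r/L$ must contain every leaf link. Each core node thus has at most $s+2$ core links, and at most $2(s+2)^h$ other core nodes lie within $h$ hops of it. At least half of the other core nodes are therefore farther away than

$$h_0=\frac{\ln((n-1)/4)}{\ln(s+2)}.$$

If $s=0$, at most $2h$ core nodes lie within $h$ hops, and we may take $h_0=(n-1)/4$ instead. The directed core links have total mean rate at most $n(s+2)/\kappa$. Hence

$$n(n-1)\cdot\frac d{16nL}\cdot\frac{h_0}2\le\frac{n(s+2)}\kappa,$$

which gives (a) and (b).

For (c), let every link be always ON. Take a path through $dh+1$ consecutive segments of $h$ nodes each, followed by $h$ hubs. Let the hubs see every node, and allow no other links. Then $N=dh^2+2h$.

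A pattern has at most $dh$ links at hubs, so some segment has no link to a hub. At most two links of the pattern leave that segment. The vector that sends one unit from each node of the segment to a different hub lies in $\Lambda$. Therefore $L\ge h/2$. □

We finish with the example mentioned in the introduction, a variant of the path with dyadic chords in [18]. Let $G_0$ be a single link. To form $G_h$, lay out along a path a node $u$, a copy of $G_{h-1}$, a node $v$, another copy of $G_{h-1}$, and a node $w$. Then add the chords $uv$ and $vw$. This graph has $5\cdot2^h-3$ nodes, and weight $1/2$ on every chord is a fractional matching.

Any matching of chords omits $uv$ or $vw$. Descend into the copy beneath an omitted chord and repeat. We reach a path link that lies beneath $h$ chords, none of them in the matching. The cut at that link has demand $h/2$ and capacity $1$. So approximating the cuts first and then applying the general flow-cut gap cannot give a bound better than $O(\log^2N)$ in Theorem 1.

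## 6. Conclusion

For a fixed number of antennas, and a maximum-rate spanning tree that leaves one antenna free at each satellite, the worst-case value of re-pointing is $\Theta(\kappa\log N)$. The loss seen when all satellites see each other is thus, up to a constant, the worst over all visibility graphs with such a tree and over all traffic. The topology that attains the bound is the tree plus a matching drawn at random from link usage frequencies.

Several limits remain. When the number of spare antennas grows, the upper and lower bounds differ by a factor $\log(s+2)$. The absolute constant in the upper bound is large, and we have not optimized it. As in [1], the link statistics do not change over time, so a constellation whose visibility changes along its orbits needs a new topology for each period of stable visibility.
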